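# No Finite Library of Cones Suffices for Non-Symmetric Conic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Skajaa–Ye algorithm, whose analysis was completed by Papp and Yıldız, optimizes over any cone with a computable barrier. Many solvers instead offer the symmetric cones and a short list of non-symmetric ones. We show that no such list can replace the general algorithm. Fix finitely many cones definable with exponentials and logarithms. Then the quantum relative entropy cones of large order have no exact reformulation over these cones, even if arbitrary semialgebraic cones are also allowed. The same holds for an explicit sequence of three-dimensional cones with barrier parameter 3. We also show that the operator relative entropy cone cannot be assembled from semialgebraic cones and definable cones of smaller dimension. In the opposite direction, the exponential cone alone represents every strongly convex function on a polytope that is given by a nonsingular formula in exponentials and logarithms.

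**Keywords:** Non-symmetric conic optimization, Extended formulations, Quantum relative entropy, Exponential cone, O-minimality

**Mathematics Subject Classification:** 90C25, 90C51, 52A20, 03C64

## 1 Introduction

Skajaa and Ye [25] introduced an interior-point method for the problem

$$\text{(P):}\qquad \min_x\; c^\top x\quad\text{s.t.}\quad Ax=b,\;\; x\in K$$

that accesses the cone $K$ only through a logarithmically homogeneous self-concordant barrier. Papp and Yıldız [20] supplied a correct proof that it needs $O(\sqrt\nu\log\varepsilon^{-1})$ iterations, where $\nu$ is the barrier parameter.

Non-symmetric solvers have since followed two designs. Some accept any cone with a barrier [5]. Others support the symmetric cones, the power cones and the exponential cone

$$K_{\exp}:=\operatorname{cl}\{x\in\mathbb R^3:\ x_2>0,\ x_1\ge x_2e^{x_3/x_2}\},$$

and rely on reformulation [4, 6]. The second design covers a great many models [19]. When a model resists, one may hope that a few more cones would repair the list. If so, the generality of (P) would be only a convenience.

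We prove that this hope fails for cones that already have explicit barriers. With $X,Y,Z$ real symmetric of order $n$, let

$$K^n_{\rm qre}:=\operatorname{cl}\{(X,Y,\tau):\ X,Y\succ0,\ \tau\ge\operatorname{tr}(X\log X-X\log Y)\},$$

$$K^n_{\rm ore}:=\operatorname{cl}\{(X,Y,Z):\ X,Y\succ0,\ Z\preceq X^{1/2}\log(X^{-1/2}YX^{-1/2})X^{1/2}\}.$$

These are the quantum and the operator relative entropy cones. For $k\ge1$ and $x>-1$, let

$$g_k(x):=\int_0^1\frac{\sigma^{k-1}}{1+\sigma x}\,d\sigma=-\frac1{(-x)^k}\Big(\log(1+x)+\sum_{i=1}^{k-1}\frac{(-x)^i}{i}\Big),\tag{1}$$

$$G_k:=\operatorname{cl}\{x\in\mathbb R^3:\ x_1,x_2>0,\ x_3\ge x_1g_k(x_2/x_1-1)\}.$$

The integral shows that $y\mapsto g_k(y-1)$ is operator convex. By Theorem 1.1 and Corollary 1.7 of Fawzi and Saunderson [12], the three cones have explicit barriers with parameters $2n+1$, $3n$ and $3$. The Skajaa–Ye algorithm therefore applies to them directly.

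Our main result, Theorem 7, concerns an arbitrary finite list of cones definable with exponentials and logarithms. It says that only finitely many of the cones $K^n_{\rm qre}$ and $G_k$ can be reformulated over the list. This holds even if each listed cone may be used any number of times and all semialgebraic cones are free. Theorem 8 shows that $K^n_{\rm ore}$ cannot be reduced to smaller definable cones at all. Theorem 9 shows that, on polytopes, the exponential cone suffices whenever the formula is nonsingular and the Hessian is positive definite.

The closest negative results are of two kinds. Fawzi [11], Averkov [1] and Saunderson [22] showed that large semidefinite cones cannot be built from small cones. Their obstruction uses chains of faces. It does not apply once semidefinite cones of all orders are available, and it cannot separate the cones $G_k$. Scheiderer [23] found semialgebraic sets without semidefinite lifts, but such sets are free in our setting. On the positive side, Helton and Nie [16] and Scheiderer [24] represented positively curved semialgebraic bodies over semidefinite and second-order cones. Our proof of Theorem 9 extends the argument of [24] to transcendental functions. Finally, relative entropies have good semidefinite approximations whose size grows with the accuracy [13]. Our results do not restrict these.

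Section 2 collects the tools. Section 3 states and proves the three theorems. Appendix A contains the proofs of two known lemmas in the forms we need.

## 2 Preliminaries

All cones are closed and convex unless they arise as linear images. The dual of $K$ is $K^*$. For a convex function $f$, we write

$$B_f(x,a):=f(x)-f(a)-\nabla f(a)^\top(x-a).$$

For a nonsmooth function of one variable, we use the right derivative. A *kernel* is a function of two arguments. Its *rank* is the least number of terms in an expression $\sum_jp_j(x)q_j(a)$.

### 2.1 Lifts

**Definition 1.** A set $X$ has a *lift over* $K$ if $X=\{x:\ \exists z\in K,\ (x,z)\in L\}$ for some affine subspace $L$.

Affine images and affine sections of $X$ then have lifts over $K$ as well. The next lemma is a version of the factorization theorem of Gouveia, Parrilo and Thomas. It is proved in Appendix A.

**Lemma 1** (see [15]).

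i. *Let $X\neq\emptyset$ have a lift over $\prod_iK_i$. Then there are faces $F_i$ of $K_i$ and maps $z_i:X\to F_i$ with the following property. For every affine function $\ell$ with $\min_X\ell=0$, there are $s_i(\ell)\in F_i^*$ such that $\ell(x)=\sum_is_i(\ell)^\top z_i(x)$ on $X$.*

ii. *Suppose $B_f(x,a)=s(a)^\top z(x)$ for all $x,a$ in a polytope $P$, where $z(x)\in K$ and $s(a)\in K^*$. Then the epigraph of $f|_P$ has a lift over the product of $K$ and an orthant.*

### 2.2 Definability

A set is *definable* if it is described by a first-order formula built from real constants, $+$, $\times$, $<$ and $\exp$. A family of sets is definable if a single formula with parameters describes it. Definable sets form an o-minimal structure [26], so choices can be made definably [7]. A definable map on an open set is analytic on a dense open subset [10].

**Definition 2.** A *library* is a definable family of cones in some $\mathbb R^d$.

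After padding with zero coordinates, every finite list of definable cones is a library, and so is every finite union of libraries. For example, one library contains $K_{\exp}$, all three-dimensional power cones, the cones $K^n_{\rm qre}$ and $K^n_{\rm ore}$ up to a fixed order, and the duals of all of these.

**Theorem 2** (see [8, 18]). *The Hausdorff limits of a definable family of nonempty compact subsets of a cube form a definable family. If the family is semialgebraic, so are its limits.*

From now on, $R$ denotes an ultrapower of $\mathbb R$, or an ultrapower of such a field. Ultrafilters are nonprincipal and on $\mathbb N$. Real sets and functions extend to $R$, and first-order statements about them remain true. An element is *finite* if its absolute value is bounded by a real number. It is *infinitesimal* if its absolute value is below every positive real number.

### 2.3 Derivations

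A *derivation* is an $\mathbb R$-linear map $D$ with $D(gh)=gDh+hDg$. Let $\Omega$ be the $R$-vector space of Kähler differentials of $R$ over $\mathbb R$. Derivations from $R$ to an extension field correspond to $R$-linear maps on $\Omega$, through $dg\mapsto Dg$. We set

$$\omega(u):=e^{-u}\,d(e^u)-du,\qquad \operatorname{def}_D(u):=e^{-u}D(e^u)-Du.$$

The *defect* $\operatorname{def}_D$ measures the failure of the chain rule for the exponential. It is $\mathbb Q$-linear in $u$ and linear in $D$.

**Theorem 3** (see Section 2 in [14]). *Let $D:R\to R$ be a derivation that vanishes on a subfield $C\supset\mathbb R$. Let $g$ be definable with parameters in $C$ and continuously differentiable near $\theta\in R^m$. If $g$ is semialgebraic over $C$, or if $\operatorname{def}_D=0$, then $D(g(\theta))=\nabla g(\theta)^\top D\theta$.*

The second case rests on the fact that definable functions are piecewise given by nonsingular systems of exponential polynomial equations [17, 26].

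**Definition 3.** A set $\mathcal N$ of pairs of vectors is *complementary* if $s^\top z=0$ and $s^\top z'\ge0$ for all $(z,s),(z',s')\in\mathcal N$.

**Lemma 4.** *Let $D$ and $C$ be as in Theorem 3. Let $\mathcal N\subset R^{2d}$ be complementary and definable with parameters in $C$. If $\mathcal N$ is semialgebraic over $C$, or if $\operatorname{def}_D=0$, then $s^\top Dz=0$ for all $(z,s)\in\mathcal N$.*

*Proof.* In the first case, read "semialgebraic" for "definable" throughout. Let $\theta$ be a maximal subtuple of $(z,s)$ that is independent over $C$ with respect to definable closure. Then $(z,s)=(z(\theta),s(\theta))$ for maps definable over $C$.

By independence, every set definable over $C$ that contains $\theta$ contains a neighborhood of $\theta$. Hence these maps are continuously differentiable near $\theta$ and take values in $\mathcal N$ there. The function $\theta'\mapsto s(\theta)^\top z(\theta')$ has a local minimum at $\theta$, so its gradient vanishes. Now apply Theorem 3 to the components of $z(\cdot)$. ∎

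### 2.4 Hahn Series

Let $\Gamma$ be an ordered $\mathbb Q$-vector space. The ordered field $\mathbb H=\mathbb R((t^\Gamma))$ consists of the series $g=\sum_\gamma g_\gamma t^\gamma$ with well-ordered support, where $t^\gamma$ is infinitesimal for $\gamma>0$. The least exponent of $g$ is $\operatorname{val}g$. For infinitesimal $u$, one defines $e^u:=\sum_ju^j/j!$.

**Theorem 5** (see Section 3 in [9]). *The ordered field $R$ embeds over $\mathbb R$ in some $\mathbb H=\mathbb R((t^\Gamma))$, so that $\operatorname{val}(R\setminus\{0\})=\Gamma$ and the two exponentials agree on infinitesimals.*

Every convex subring of $\mathbb H$ comes from a convex subgroup $\Delta\subset\Gamma$. The ring and its maximal ideal are

$$O_\Delta=\{g:\ \operatorname{val}g\in\Delta\text{ or }\operatorname{val}g>\Delta\},\qquad \mathfrak m_\Delta=\{g:\ \operatorname{val}g>\Delta\}.$$

The convex subrings of $R$ are the intersections of these with $R$, and we use the same symbols for them. The residue field is $\mathbb H_\Delta:=\mathbb R((t^\Delta))$, and $\bar g$ denotes the residue of $g\in O_\Delta$.

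We use two kinds of derivations of $\mathbb H$.

*Euler derivations.* A linear map $\chi:\Gamma\to\mathbb Q$ defines $E_\chi g:=\sum_\gamma\chi(\gamma)g_\gamma t^\gamma$. This derivation commutes with the summation of power series, so it has zero defect on infinitesimals. If $\chi(\Delta)=0$, inspection of the support gives

$$E_\chi g/g\in\chi(\operatorname{val}g)+\mathfrak m_\Delta\qquad(g\ne0).\tag{2}$$

Any derivation with property (2) maps $O_\Delta$ into $\mathfrak m_\Delta$.

*Coefficientwise derivations.* Choose a complement $\Gamma=\Delta\oplus\Gamma'$, so that $\mathbb H=\mathbb H_\Delta((t^{\Gamma'}))$. A derivation $\bar D$ of $\mathbb H_\Delta$, applied to each coefficient, gives a derivation $D$ of $\mathbb H$ with

$$Dg\in gO_\Delta\ \text{ for all }g,\qquad \operatorname{def}_D=0\ \text{ on }\mathfrak m_\Delta.\tag{3}$$

The second property holds because, for $u\in\mathfrak m_\Delta$, each coefficient of $\sum_j u^j/j!$ is a finite sum. Both properties are preserved under $O_\Delta$-linear combinations. Moreover $\overline{Dg}=\bar D\bar g$ for $g\in O_\Delta$, and $\overline{e^u}=e^{\bar u}$ for infinitesimal $u$.

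The following is the central step in Ax's proof of the functional Schanuel conjecture. A proof is in Appendix A.

**Lemma 6** (see [2]). *Let $u_1,\dots,u_r\in\mathbb H_\Delta$ be infinitesimal and linearly independent over $\mathbb Q$. Then there are derivations $\bar D_i$ of $\mathbb H_\Delta$ with $\operatorname{def}_{\bar D_i}(u_j)=\delta_{ij}$.*

## 3 The Reach of a Library

We first state the results.

**Theorem 7.** *For every library there is an integer $k_0\geq 0$ with the following property. Let $K_1,\dots,K_N$ be any number of cones from the library, and let $S$ be a semialgebraic cone of any dimension. Then*

i. *$G_k$ has no lift over $S\times K_1\times\dots\times K_N$ if $k>k_0$;*

ii. *$K^n_{\rm qre}$ has no lift over $S\times K_1\times\dots\times K_N$ if $2n-2>k_0$.*

In particular, for every $m$, the quantum relative entropy of some larger order cannot be expressed through semidefinite constraints and relative entropies of order at most $m$. The proof uses compactness and gives no explicit value of $k_0$. For the operator relative entropy we obtain an exact bound.

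**Theorem 8.** *Let $n\ge2$, and suppose $K^n_{\rm ore}$ has a lift over $K_1\times\dots\times K_N$.*

i. *Some $K_i$ is not semialgebraic and has dimension at least $n$.*

ii. *If all $K_i$ are definable, then some $K_i$ is not semialgebraic and has dimension at least $3n(n+1)/2=\dim K^n_{\rm ore}$.*

Part (i) assumes nothing about the cones. The lower bounds in both theorems also hold for the Hermitian cones, since the real cones are linear sections of them.

**Definition 4.** A function $f$ is *regular* at $x^0\in\mathbb R^n$ if, near $x^0$, it is a component of an analytic map $w(x)\in\mathbb R^m$ that solves $\Phi(x,w,e^w)=0$. Here $\Phi$ is a polynomial map to $\mathbb R^m$, the exponential acts componentwise, and the Jacobian of $w\mapsto\Phi(x^0,w,e^w)$ is invertible at $w(x^0)$.

A formula made of arithmetic operations, exponentials, logarithms and real powers is regular wherever its denominators are nonzero and the arguments of its logarithms and powers are positive. To see this, introduce one variable per operation. The subexpressions need not be convex.

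**Theorem 9.** *Suppose $f$ is regular and $\nabla^2f\succ0$ at every point of a polytope $P\subset\mathbb R^n$. Then the epigraph of $f|_P$ has a lift over $K_{\exp}^N$ for some $N$.*

Thus every $g_k$ has a lift over exponential cones on each compact subinterval of $(-1,\infty)$ that avoids $0$. The obstruction in Theorem 7(i) arises at the removable singularity of (1).

The proof of Theorem 7 occupies Sections 3.1–3.3. We construct a derivation that violates the chain rule for the exponential at an infinitesimal scale $\epsilon$, but not at much finer scales. Applied to a factorization, it assigns a number to each cone, and these numbers add over a product. The number is zero for a semialgebraic cone and at most $\epsilon^{-k_0}$ for a cone of the library. For $g_k$, it has size $\epsilon^{-k}$.

### 3.1 Derivations with Prescribed Defect

The next lemma shows that a defect that ignores small elements can be realized by a bounded derivation.

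**Lemma 10.** *Let $C$ be a subfield of $R$ that contains $\mathbb R$ and is closed under $\exp$. Let $O_0$ be its convex hull in $R$, with maximal ideal $\mathfrak m_0$, and assume $O_0=C+\mathfrak m_0$ in $R$. Let $O\supset O_0$ be a convex subring with maximal ideal $\mathfrak m$. Let $\phi:R\to O$ be $\mathbb Q$-linear with $\phi(C+\mathfrak m)=0$.*

*Then for every finite-dimensional $\mathbb Q$-subspace $V\subset R$ and every finite $\Sigma\subset C$, there is a derivation $D$ of $\mathbb H$ with*

$$D\Sigma=0,\qquad \operatorname{def}_D=\phi\ \text{ on }V,\qquad D(O_0)\subset O.$$

*Proof.* Using $O_0=C+\mathfrak m_0$, enlarge $V$ so that

$$V=V_C\oplus V_{\rm small}\oplus V_{\rm large},\qquad V_C\subset C,\quad V_{\rm small}\subset\mathfrak m_0,\quad V_{\rm large}\cap O_0=\{0\}.$$

Enlarge $\Sigma$ to contain a basis of $V_C$ and the exponentials of this basis. We treat the three summands in turn.

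*Small elements.* Write $O=O_\Delta$. Let $u_1,\dots,u_r$ be a basis of $V_{\rm small}$ modulo $V_{\rm small}\cap\mathfrak m$. Their residues in $\mathbb H_\Delta$ are infinitesimal and independent over $\mathbb Q$. Extend the derivations from Lemma 6 coefficientwise to $D_1,\dots,D_r$.

The matrix $(\operatorname{def}_{D_i}(u_j))$ is the identity modulo $\mathfrak m$, so it is invertible over $O$. Hence some $O$-linear combination $D'$ of the $D_i$ has defect $\phi(u_j)$ at each $u_j$. By (3),

$$\operatorname{def}_{D'}=\phi\ \text{ on }V_{\rm small},\qquad D'g\in gO\ \text{ for all }g.\tag{4}$$

*Constants.* Let $b_1,\dots,b_l$ be a transcendence basis of $\mathbb R(\Sigma)$ over $\mathbb R$. The residue map of $O_0$ is injective on $C$, so the residues of the $b_j$ are algebraically independent. Choose derivations of the residue field that are dual to them, extend these coefficientwise, and invert a matrix as above. This gives derivations $T_i$ that satisfy (3) for $O_0$, with $T_ib_j=\delta_{ij}$.

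For any derivation $E$, put

$$E^\circ:=E-\sum_i(Eb_i)T_i.$$

Then $E^\circ\Sigma=0$, so $E^\circ$ has zero defect on $V_C$. On $V_{\rm small}\subset\mathfrak m_0$, it has the same defect as $E$. Since $D'b_i\in O$, the derivation $D'^\circ$ still satisfies (4).

*Large elements.* The linear map $w\mapsto\operatorname{val}e^w$ is injective on $V_{\rm large}$, because $\operatorname{val}e^w=0$ only for finite $w$. The preimages of the convex subgroups of $\Gamma$ form a finite chain of subspaces of $V_{\rm large}$. Choose a basis $w_1,\dots,w_m$ adapted to this chain, and set $\gamma_i:=\operatorname{val}e^{w_i}$.

Let $\Delta_i$ be the largest convex subgroup that omits $\gamma_i$, with ring $O_i$ and maximal ideal $\mathfrak m_i$. Since $|w_i|^p<e^{|w_i|}$ for all $p\in\mathbb N$, we have $w_i\in O_i$. It follows that $O_0\subset O_i$.

Because the basis is adapted, there are linear maps $\chi_i:\Gamma\to\mathbb Q$ with $\chi_i(\Delta_i)=0$ and $\chi_i(\gamma_j)=\delta_{ij}$. Put $E_i:=E_{\chi_i}^\circ$. We have $E_{\chi_i}b_j\in\mathfrak m_i$ and $T_jg/g\in O_0$, so $E_i$ inherits (2):

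$$E_ig/g\in\chi_i(\operatorname{val}g)+\mathfrak m_i,\qquad E_i(O_i)\subset\mathfrak m_i.\tag{5}$$

Also, $E_i$ vanishes on $\Sigma$ and has zero defect on $V_C\oplus V_{\rm small}$. We claim that

$$M_{ji}:=w_i^2w_j^{-2}\operatorname{def}_{E_i}(w_j)\in\delta_{ij}+\mathfrak m_i.$$

By (5), $e^{-w_j}E_i(e^{w_j})\in\delta_{ij}+\mathfrak m_i$. It remains to show that $w_i^2w_j^{-2}E_iw_j\in\mathfrak m_i$. If $w_j\in O_i$, this follows from $E_iw_j\in\mathfrak m_i$. Otherwise it follows from $w_j^{-1}\in\mathfrak m_i$ and $E_iw_j/w_j\in O_i$. This proves the claim.

Thus $M-I$ is infinitesimal, and $M^{-1}$ has finite entries. By (4), the numbers

$$\rho_j:=w_j^{-2}\big(\phi(w_j)-\operatorname{def}_{D'^\circ}(w_j)\big)$$

lie in $O$. So do the entries of $\beta:=M^{-1}\rho$. Define

$$D:=D'^\circ+\sum_i\beta_iw_i^2E_i.$$

Then $D\Sigma=0$, and $\operatorname{def}_D=\phi$ on all three summands. For $g\in O_0$, we have $D'^\circ g\in O$ by (4) and $w_i^2E_ig\in\mathfrak m_i\subset O$ by (5). Hence $Dg\in O$. ∎

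### 3.2 A Uniform Bound

Fix an ultrapower $R$ of $\mathbb R$ and a positive infinitesimal $\epsilon\in R$. The element $\log(1+\epsilon)$ is not a real number plus a finite multiple of $\epsilon^2$. Hence there is a $\mathbb Q$-linear map $\phi:R\to\mathbb Q$ with

$$\phi(\mathbb R)=0,\qquad \phi(u)=0\ \text{ if }|u|\le\epsilon^2,\qquad \phi(\log(1+\epsilon))=1.\tag{6}$$

Apply Lemma 10 with $C=\mathbb R$ and $O=R$. It shows that every relation $\sum_j\lambda_j\omega(u_j)=0$ in $\Omega$ implies $\sum_j\lambda_j\phi(u_j)=0$. Therefore $\omega(u)\mapsto\phi(u)$ extends to a linear functional on $\Omega$. This functional is a derivation

$$\partial:R\to R\quad\text{with}\quad\operatorname{def}_\partial=\phi.$$

We fix $\partial$ as well. The following bound is the core of the proof.

**Proposition 11.** *Let $(\mathcal N_b)$ be a definable family of complementary subsets of $[-2,2]^{2d}$. There is an integer $k_0\geq 0$ such that*

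$$|s^\top\partial z|\le\epsilon^{-k_0}$$

*for every real parameter $b$ and every point $(z,s)$ of the extension of $\mathcal N_b$ to $R$.*

*Proof.* Suppose not. For each $k$, choose $b^k,z^k,s^k$ that violate the bound $\epsilon^{-k}$. These sequences define elements $b,z,s$ over an ultrapower $\hat R$ of $R$, and $(z,s)\in\mathcal N_b$. Extend $\partial$ and $\phi$ to $\hat R$ termwise.

Let $C\subset\hat R$ consist of the classes of real sequences. It contains the entries of $b$, and $\partial C=0$. An element of its convex hull $O_0$ is represented by a sequence of finite elements of $R$. Taking the nearest real number in each term shows that $O_0=C+\mathfrak m_0$. Define

$$O:=\{g\in\hat R:\ |g|\le\epsilon^{-p}\text{ for some }p\in\mathbb N\}.$$

Then $O\supset O_0$ and $\phi(\hat R)\subset C\subset O$. Every element of $\mathfrak m$ is smaller than $\epsilon^2$ in absolute value, so (6) gives $\phi(C+\mathfrak m)=0$. Thus the hypotheses of Lemma 10 hold in $\hat R$. By the choice of the sequences,

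$$s^\top\partial z\notin O.\tag{7}$$

Now work with the differentials of $\hat R$. By Lemma 4, every linear functional that annihilates all $\omega(u)$ and all $dc$ with $c\in C$ also annihilates $s^\top dz$. Hence there is a finite expression

$$s^\top dz=\sum_j\lambda_j\omega(u_j)+\sum_{c\in\Sigma}\mu_c\,dc,\qquad\Sigma\subset C.$$

Let $D$ be the derivation that Lemma 10 provides for $\Sigma$ and the span of the $u_j$. Evaluating the expression at $\partial$ and at $D$ gives

$$s^\top\partial z=\sum_j\lambda_j\phi(u_j)=s^\top Dz.$$

The entries of $z$ and $s$ lie in $[-2,2]\subset O_0$, so $s^\top Dz\in O$. This contradicts (7). ∎

### 3.3 Degeneration

We reach the quantum relative entropy through a limit of its sections. For this reason, we prove a statement about limits of lifts.

**Proposition 12.** *For every library there is an integer $k_0\geq 0$ with the following property. Fix $N$ and a semialgebraic cone $S$. Let $f_1,f_2,\dots$ be convex functions of one variable whose epigraphs have lifts over products of $S$ and $N$ cones of the library. If $f_j\to g_k$ pointwise on a neighborhood of $[0,1]$, then $k\le k_0$.*

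*Proof.* For a cone $K\subset\mathbb R^d$, a subspace $U$ and a $d\times d$ matrix $A$, let

$$\mathcal N(K,U,A):=\{(z,s)\in[-2,2]^{2d}:\ z\in\operatorname{cl}A(K\cap U),\ s\in(A(K\cap U))^*,\ s^\top z=0\}.$$

These sets are nonempty, compact and complementary, and so are their Hausdorff limits. As $K$ ranges over the library, the limits form a definable family by Theorem 2. Let $k_0$ be the integer that Proposition 11 assigns to this family. It depends only on the library.

*Normalization.* By convexity, $f_j$ and its right derivative converge to $g_k$ and $g_k'$ uniformly on $[0,1]$. Since $0<g_k''\le2/3$ there, we may assume $0\le B_{f_j}\le1$ on $[0,1]^2$.

Apply Lemma 1(i) to the points $(x,f_j(x))$ and the tangent inequalities of $f_j$. It writes $B_{f_j}$ as a sum of $N+1$ kernels $s(a)^\top z(x)$, one for each factor $K$. Each kernel takes values in $[0,1]$ and vanishes for $x=a$.

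Consider one of these kernels. Let $U$ be the span of the vectors $z(x)$, and replace $s(a)$ by its orthogonal projection onto $U$. The face from Lemma 1(i) contains $K\cap U$, so $s(a)\in(K\cap U)^*$. The vectors $s(a)$ are now bounded, because their inner products with a basis of $U$ are bounded.

Among the bases of their span of the form $s(a_1),\dots,s(a_r)$, choose one whose volume is at least half the supremum. Let $A$ have these vectors as rows, padded with zero rows. By Cramer's rule, $s(a)=A^\top\tilde s(a)$ with $\|\tilde s(a)\|_\infty\le2$. The vector $\tilde z(x):=Az(x)$ has entries in $[0,1]$. Thus

$$s(a)^\top z(x)=\tilde s(a)^\top\tilde z(x),\qquad(\tilde z(a),\tilde s(a))\in\mathcal N(K,U,A).$$

*Passage to the limit.* Let $j\to\infty$ along an ultrafilter. The normalized maps converge pointwise, and the sets $\mathcal N(K,U,A)$ converge in the Hausdorff metric. We obtain

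$$B_{g_k}(x,a)=\sum_{i=0}^Ns_i(a)^\top z_i(x),\qquad(z_i(a),s_i(a))\in\mathcal N_i\tag{8}$$

for $x,a\in[0,1]$. The set $\mathcal N_0$ comes from $S$ and is semialgebraic by Theorem 2. The sets $\mathcal N_1,\dots,\mathcal N_N$ belong to the family that defines $k_0$.

*Differentiation.* Kernels of finite rank form the tensor product over $\mathbb R$ of two copies of the space of all real functions on $[0,1]$. Hence $p(x)q(a)\mapsto q(\epsilon)\,\partial(p(\epsilon))$ defines a linear map on them. Applied to (8), it gives

$$\partial(g_k(\epsilon))-g_k'(\epsilon)\,\partial\epsilon=\sum_{i=0}^Ns_i(\epsilon)^\top\partial(z_i(\epsilon)).$$

On the right, the term $i=0$ vanishes by Lemma 4. Each other term has absolute value at most $\epsilon^{-k_0}$ by Proposition 11.

On the left, $\partial$ obeys the chain rule for rational functions, so only the logarithm in (1) contributes. By (6), the left side equals

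$$-(-\epsilon)^{-k}\Big(\partial\log(1+\epsilon)-\frac{\partial\epsilon}{1+\epsilon}\Big)=(-\epsilon)^{-k}.$$

Therefore $\epsilon^{-k}\le N\epsilon^{-k_0}$. Since $\epsilon$ is infinitesimal, $k\le k_0$. ∎

*Proof of Theorem 7.* The section $x_1=1$ of $G_k$ is a translate of the closed epigraph of $g_k$. Part (i) is therefore Proposition 12 for a constant sequence.

For part (ii), let $n\ge2$, and let $J$ be the adjacency matrix of the path $1,2,\dots,n$. For $0<q<1/8$, take the section of $K^n_{\rm qre}$ given by

$$X=\mathbf e_1\mathbf e_1^\top,\qquad Y=I+qJ+x\,\mathbf e_n\mathbf e_n^\top.$$

It is the epigraph of a convex function $f_q$ of $x$. For $x>-1/2$,

$$f_q(x)=-(\log Y)_{11}=\int_0^\infty\Big(\big((Y+\lambda I)^{-1}\big)_{11}-\frac1{1+\lambda}\Big)d\lambda.$$

Put $W:=((1+\lambda)I+x\,\mathbf e_n\mathbf e_n^\top)^{-1}$ and expand

$$(Y+\lambda I)^{-1}=\sum_{j\ge0}(-q)^jW(JW)^j.$$

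The $j$th term has norm at most $(2q)^j(\lambda+1/2)^{-j-1}$, which justifies termwise integration. Its $(1,1)$ entry is a sum over the closed walks of length $j$ from vertex 1.

Only walks that visit vertex $n$ depend on $x$. There is none of length less than $2n-2$, and exactly one of that length. Hence, for some constant $c(q)$,

$$f_q(x)=c(q)+q^{2n-2}\int_0^\infty\frac{d\lambda}{(1+\lambda)^{2n-2}(1+\lambda+x)}+O(q^{2n-1}).$$

The substitution $\sigma=1/(1+\lambda)$ turns the integral into $g_{2n-2}(x)$. Thus $q^{2-2n}(f_q-c(q))\to g_{2n-2}$ as $q\to0$.

A lift of $K^n_{\rm qre}$ gives lifts of the epigraphs of all these functions over the same cone. Proposition 12 then yields $2n-2\le k_0$. ∎

### 3.4 Operator Relative Entropy

*Proof of Theorem 8.* For $y>0$ and $v\in\mathbb R^n$, the point $(vv^\top,\,y\,vv^\top,\,(\log y)\,vv^\top)$ lies in $K^n_{\rm ore}$. For $a>0$ and $w\in\mathbb R^n$, the linear function

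$$w^\top\big((\log a-1)X+Y/a-Z\big)w$$

is nonnegative on $K^n_{\rm ore}$, because $\log M\preceq(\log a-1)I+M/a$ for $M\succ0$. Lemma 1(i) gives

$$(w^\top v)^2B_{-\log}(y,a)=\sum_i\kappa_i,\qquad\kappa_i:=s_i(a,w)^\top z_i(y,v)\ge0.\tag{9}$$

Call $K_i$ *small* if its dimension is below the bound to be proved. We will find $v,w$ with $w^\top v\ne0$, and an interval of values of $y$ and $a$, on which $\kappa_i=0$ for all small factors. Suppose all other factors were semialgebraic. Then (9) and Lemma 1(ii) would make the logarithm semialgebraic on that interval, which is false.

(i) We use the Ramsey argument of [1, 22]. Choose vectors $v_1,v_2,\dots$, any $n$ of which are linearly independent. For a finite index set $T$, let $V_i(T)$ be the span of all $z_i(y,v_j)$ with $y>0$ and $j\in T$. By Ramsey's theorem, we may pass to a subsequence on which $\dim V_i(T)$ depends only on $i$ and $|T|$, for $|T|\le n$.

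If $\dim K_i<n$, these dimensions agree for two consecutive sizes $r$ and $r+1\le n$. Hence

$$V_i(\{n\})\subset V_i(\{1,\dots,r\})\subset V_i(\{1,\dots,n-1\}).$$

Choose $w\ne0$ orthogonal to $v_1,\dots,v_{n-1}$. By (9), every $s_i(a,w)$ annihilates $V_i(\{1,\dots,n-1\})$. For small factors it therefore annihilates every $z_i(y,v_n)$. Since $w^\top v_n\ne0$, the pair $v_n,w$ is as required.

(ii) Choose the maps $z_i,s_i$ definably, so that they are analytic on dense open sets. Consider the manifold

$$\mathcal I:=\{(y,v;a,w):\ y=a,\ w^\top v=0,\ v\ne0,\ w\ne0\}.$$

Its projections to $(y,v)$ and to $(a,w)$ are open maps. Hence all $\kappa_i$ are analytic near some point of $\mathcal I$. It suffices to show that a kernel $\kappa=\kappa_i$ that is not identically zero near this point has rank at least $3n(n+1)/2$, since its rank is at most $\dim K_i$.

Use $h:=w^\top v$ and $y-a$ as two of the local coordinates, and expand

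$$\kappa=\sum_{\alpha,\beta}c_{\alpha\beta}\,h^\alpha(y-a)^\beta,$$

where the $c_{\alpha\beta}$ are analytic in the remaining coordinates. By (9), only terms with $\alpha,\beta\ge2$ occur. Take the least $\beta$ that occurs, and then the least $\alpha$ for this $\beta$. Move to a nearby point $(y_0,v_0;y_0,w_0)\in\mathcal I$ at which $c_{\alpha\beta}\ne0$.

In suitable dual bases, $v_0=(1,0,\dots,0)$ and $w_0=(0,\dots,0,1)$. With $\xi,\xi'\in\mathbb R^{n-2}$, substitute

$$y=y_0+\rho\tilde y,\quad v=(1,\sigma\xi,\sigma^2\zeta),\qquad a=y_0+\rho\tilde a,\quad w=(\sigma^2\zeta',\sigma\xi',1).$$

Divide by $\rho^\beta\sigma^{2\alpha}$, let $\rho\to0$, and then let $\sigma\to0$. None of these operations increases the rank. The limit is a nonzero multiple of

$$(\tilde y-\tilde a)^\beta\,(\zeta'+\xi^\top\xi'+\zeta)^\alpha.$$

By the multinomial theorem, its rank is $(\beta+1)\binom{n+\alpha-1}{\alpha}\ge3\binom{n+1}2$. ∎

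### 3.5 Regular Functions

Fix $x^0$. Let $\mathcal T$ be the ring of germs at $(x^0,x^0)$ of finite sums $\sum_jp_j(x)q_j(a)$ with analytic $p_j,q_j$. Call an element *positive* if its value at $(x^0,x^0)$ is positive. Write $\delta g:=g(x)-g(a)$ and $\psi(u):=e^u-1-u$. The next lemma is the exponential analogue of Lemma 3.12 in [24].

**Lemma 13.** *Suppose $f$ is regular at $x^0$ and $\nabla^2f(x^0)\succ0$. Then $B_f$ is a finite sum of terms $\Lambda\,\psi(\delta g)$ and $\Lambda\,(\delta g)^2$, with $g$ analytic and $\Lambda\in\mathcal T$ positive.*

*Proof.* Take $w$ and $\Phi$ from Definition 4. For a positive integer $r$ to be chosen, set

$$y:=e^{w/r},\qquad v:=(x,w,y),\qquad\xi:=\delta v.$$

Let $v'$ be the Jacobian of $v$. The vector $B_v=(0,B_w,B_y)$ equals $\xi-v'(a)\,\delta x=:\Pi(a)\xi$, and the null space of $\Pi(a)$ is the range of $v'(a)$. We write $\equiv$ for equality modulo quadratic forms in $\xi$ with coefficients in $\mathcal T$.

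Put $L_j^\pm:=r\,\psi(\pm\delta w_j/r)$. Direct computation gives

$$L_j^+=\frac{rB_{y_j}}{y_j(a)}-B_{w_j},\qquad L_j^++L_j^-=\frac{r\,(\delta y_j)^2}{y_j(x)y_j(a)}\equiv0.\tag{10}$$

Expand the polynomial identity $\Phi(x,w,y^r)=0$ about $v(a)$. Its linear part annihilates the range of $v'(a)$, so in that part $\xi$ can be replaced by $B_v$. Let $\Phi_2,\Phi_3$ be the partial Jacobians in the second and third arguments. Using (10), we get

$$\big(\Phi_2+\Phi_3\operatorname{diag}(e^w)\big)B_w+\Phi_3\operatorname{diag}(e^w)L^+\equiv0,$$

with all matrices evaluated at $a$. The first matrix is invertible by regularity. Hence every component of $B_w$, and by (10) every component of $B_v$, is congruent to a $\mathcal T$-linear combination of the $L_j^+$.

In particular, $B_f\equiv\sum_j\lambda_j(a)L_j^+$, where the $\lambda_j$ do not depend on $r$. Fix $c>\max_j|\lambda_j(x^0)|$. By (10), there is a symmetric matrix $Q$ over $\mathcal T$ with

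$$B_f=\sum_j\big((c+\lambda_j)L_j^++cL_j^-\big)+\xi^\top Q\xi.\tag{11}$$

Comparing second derivatives in $x$ at $(x^0,x^0)$ gives

$$2v'^\top Qv'=\nabla^2f-\frac1r\sum_j(2c+\lambda_j)\nabla w_j\nabla w_j^\top.$$

Fix $r$ so large that the right side is positive definite. Then, at the base point, $Q$ is positive definite on the null space of $\Pi$. Hence $Q+\mu\Pi^\top\Pi\succ0$ there for some $\mu>0$.

Next we write $B_v^\top B_v$ in two ways. It equals $\xi^\top\Pi^\top\Pi\xi$. Substituting the congruences above into one of its two factors shows that it also equals $\sum_j\rho_jL_j^++\xi^\top Q'\xi$. Here $\rho_j$ and the symmetric matrix $Q'$ vanish at the base point, because the other factor does. Adding $\mu$ times the difference to (11) yields

$$B_f=\sum_j\big((c+\lambda_j-\mu\rho_j)L_j^++cL_j^-\big)+\xi^\top\tilde Q\xi,\qquad\tilde Q:=Q+\mu\Pi^\top\Pi-\mu Q'.$$

The coefficients of the $L_j^\pm$ are positive, and $\tilde Q\succ0$ at the base point.

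Every positive definite matrix is congruent to $\sum_{i\le j}(\mathbf e_i+\mathbf e_j)(\mathbf e_i+\mathbf e_j)^\top$. It is therefore the sum of rank-one matrices $bb^\top$ that form a basis of the symmetric matrices. Choose such a basis for the value of $\tilde Q$ at the base point. The coordinates of $\tilde Q$ in this basis are positive elements of $\mathcal T$, and $(b^\top\xi)^2=(\delta(b^\top v))^2$. ∎

*Proof of Theorem 9.* The kernel $(\delta g)^2$ factors through the cone of $2\times2$ positive semidefinite matrices. The kernel

$$\psi(\delta g)=\big(e^{-g(a)},\ g(a)-1,\ -1\big)^\top\big(e^{g(x)},\ 1,\ g(x)\big)$$

factors through $K_{\exp}$.

Near the base point, a positive $\Lambda\in\mathcal T$ is a sum of products of nonnegative functions of $x$ and of $a$. Indeed, write $\Lambda=\Lambda(x^0,a)+\sum_{j=1}^lp_j(x)q_j(a)$ with $p_j(x^0)=0$ and $|q_j|\le1$. Choose $0<\eta<\Lambda(x^0,x^0)/l$ and use

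$$pq=\tfrac12(\eta+p)(1+q)+\tfrac12(\eta-p)(1-q)-\eta.$$

Nonnegative factors can be absorbed into the two sides of a factorization. By Lemmas 13 and 1(ii), each $x^0\in P$ is therefore the center of a box $H$ such that the epigraph of $f|_{P\cap H}$ has a lift over exponential cones, $2\times2$ semidefinite cones and an orthant.

The last two kinds of cones can be eliminated. We have $x\ge0$ if and only if $(x,0,0)\in K_{\exp}$. Also, $\begin{pmatrix}x&z\\z&y\end{pmatrix}\succeq0$ if and only if $(x,u,\rho)$ and $(y,u,-\rho)$ lie in $K_{\exp}$ for some $\rho$ and some $u\ge|z|$.

Finally, we glue the pieces as in [16]. Cover $P$ by finitely many of the boxes, and truncate each local epigraph at height $\max_Pf$. This gives nonempty compact sets $X_j=\{p:\ \exists z\in K_j,\ A_j(p,z)=b_j\}$, where each $K_j$ is a power of $K_{\exp}$. The convex hull of their union is

$$\Big\{\sum_jp_j:\ A_j(p_j,z_j)=\tau_jb_j,\ z_j\in K_j,\ \tau_j\ge0,\ \sum_j\tau_j=1\Big\},$$

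since boundedness of $X_j$ forces $p_j=0$ when $\tau_j=0$. Adding the vertical ray gives the epigraph of $f|_P$. ∎

## Appendix A: Omitted Proofs

*Proof of Lemma 1.* (i) Let $F$ be the smallest face of $\prod_iK_i$ that contains all feasible $z$. It is a product of faces $F_i$, and some feasible $z$ lies in its relative interior. For each $x\in X$, choose a feasible $z(x)$.

The problem of minimizing $\ell(x)$ subject to $(x,z)\in L$ and $z\in F$ has value $0$ and satisfies Slater's condition. By conic duality, there is $s\in F^*=\prod_iF_i^*$ with $\ell(x)=s^\top z$ on $L$.

(ii) Let $L$ be the affine hull of the points $(x,f(x),z(x))$ with $x\in P$. For each $a\in P$, the identity

$$\tau-f(a)-\nabla f(a)^\top(x-a)=s(a)^\top z$$

holds at these points, and hence for all $(x,\tau,z)\in L$. If also $x\in P$ and $z\in K$, the choice $a=x$ gives $\tau\ge f(x)$. The epigraph is therefore the set of $(x,\tau')$ such that $x\in P$ and $(x,\tau,z)\in L$ for some $\tau\le\tau'$ and $z\in K$. ∎

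*Proof of Lemma 6.* Put $y_j:=e^{u_j}$. We must show that the differentials $\omega_j:=dy_j/y_j-du_j$ are linearly independent over $\mathbb H_\Delta$.

An Euler derivation $E$ acts on differentials by $g\,dh\mapsto(Eg)\,dh+g\,d(Eh)$. This action sends $\omega_j$ to $d(\operatorname{def}_E(u_j))=0$. Suppose $\sum_jc_j\omega_j=0$ is a shortest nontrivial relation, with one coefficient equal to $1$. Applying $E$ gives a shorter relation, so $Ec_j=0$ for all $E$. Thus all $c_j$ are real.

Write $c_j=\sum_in_{ij}\alpha_i$, with integers $n_{ij}$ and real numbers $\alpha_i$ that are independent over $\mathbb Q$. With $Y_i:=\prod_jy_j^{n_{ij}}$, the relation becomes

$$\sum_i\alpha_i\,\frac{dY_i}{Y_i}=d\Big(\sum_jc_ju_j\Big).$$

By Proposition 4 in [21], an identity $\sum_i\alpha_i\,dY_i/Y_i=dg$ with $\mathbb Q$-independent real $\alpha_i$ forces every $Y_i$ to be algebraic over $\mathbb R$. Hence $Y_i$ is real. Since $Y_i$ is the exponential of the infinitesimal $\sum_jn_{ij}u_j$, this sum is zero. The independence of the $u_j$ gives $n_{ij}=0$ for all $i,j$, a contradiction. ∎

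In Proposition 11, Lemma 6 is used in the residue field of a ring of polynomially bounded elements. Berarducci and Gallinaro [3] apply Ax's theorem in a residue field of this kind for a different purpose, namely to prove a model completeness theorem.
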